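\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}

\title{Survivors Suffice: Offline Reinforcement Learning without Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that an agent can learn to avoid failure from a dataset in which nothing fails. We study offline reinforcement learning (RL) after every failed episode has been deleted, with no reward labels and no count of the deletions. In a stochastic environment such data confuse luck with skill, and both imitating the data and staying in its support can be exponentially suboptimal. We prove that the logging probabilities are enough to remove this confusion. From $n$ surviving trajectories and a model class $\MM$, a pessimistic rule attains a $1-O(\sigma\sqrt{\log|\MM|/n}+\log|\MM|/n)$ fraction of the survival probability of any comparator. Here $\sigma$ measures how well the survivors cover the comparator's individual transitions. The bound has no other dependence on the horizon, the number of states, or the survival rate of the logging policy, which may be exponentially small. Its leading term is minimax optimal up to a constant, even among learners that are shown the deleted episodes. The proof rests on a new horizon-free change-of-measure inequality for Markov chains. We also prove that the logging probabilities are necessary, and that coverage of transitions cannot be weakened to coverage of state-action pairs.
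\end{abstract}

\section{Introduction}\label{sec:intro}

An offline dataset is often a record of what went well: crashes are cut from the logs, or only the successful runs of an agent are kept. We find that \emph{such data can contain enough information to avoid the failures that they never show}.

Consider a traveler who must cross $K$ rivers. At each river there is a ferry, which sinks with probability $1/2$, and a bridge, on which exactly one of four moves is safe. The logging policy acts uniformly at random, so it completes the journey with probability $(3/8)^K$. Only completed journeys are recorded. In these records the ferry is taken two times out of three, and it never sinks. An agent that imitates the records survives with probability $(2/3)^K$. An agent that takes the best-supported action survives with probability $2^{-K}$. The policy that always takes the bridge correctly survives with certainty, but it accounts for only a $3^{-K}$ fraction of the records.

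Li, Misra, Kolobov and Cheng~\cite{li} showed that pessimism gives offline RL a survival instinct, which keeps it inside the data support. They suggested that this may allow RL to learn from one-sided data, in applications where failures should not be collected. Existing theory does not establish this in stochastic environments. The analysis of~\cite{li}, like other analyses of pessimism~\cite{uehara,survey}, draws next states from the true dynamics, so the transitions into failure must remain in the data. Learning by conditioning on success is known to mistake luck for skill~\cite{paster,brandfonbrener}, and the remedies in~\cite{paster,yang} use unfiltered data. Importance sampling~\cite{crm,jin} does apply to survivors, but it needs the comparator's entire trajectories to appear. Above, that takes about $3^K$ records. Appendix~\ref{app:related} discusses these lines of work further.

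We prove that survivors suffice, in any finite-horizon Markov decision process (MDP). Our rule fits a generative model to the survivors, reweights it by the logging probabilities, and plans pessimistically. It competes with every policy whose individual transitions are covered by the survivors, even if none of its complete trajectories has been observed. The guarantee is multiplicative, so it remains meaningful when every policy is unlikely to survive.

This has two implications. First, safety can be learned from safe episodes alone, at a cost that does not grow as those episodes become rarer. In the minimax sense, $n$ survivors are as useful as the whole dataset from which they were filtered. Second, a curator who deletes failures should keep the logging probabilities. Without them, even in a one-step problem, imitation is the only rule that is guaranteed to do as well as the logging policy.

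\section{Background}

We consider an MDP with horizon $H$, a finite action set, and finite disjoint layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. These sets may be arbitrarily large. A random initial state is modeled by one extra step. The kernel $T(s'|s,a)$ has total mass at most one, and the missing mass is the probability of \emph{failure}. An episode that reaches $\mathcal S_H$ \emph{survives}. Failure can represent a crash, an intervention, or missing a goal at the last step.

The data are $n$ independent trajectories of a Markov logging policy $b$, \emph{each conditioned on survival}. The learner sees nothing else about the episodes, and wants a policy that is likely to survive.

\paragraph{Notation}
A trajectory $\tau$ consists of transitions $e_h=(s_h,a_h,s_{h+1})$ for $0\le h<H$. Let $\Pi$ be the set of randomized Markov policies with $\pi(a|s)=0$ whenever $b(a|s)=0$. The survival probability and the \emph{survivor law} of $\pi$ are
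\[
J(\pi)=\sum_\tau\prod_h\pi(a_h|s_h)T(s_{h+1}|s_h,a_h),\qquad
P^\pi(\tau)=\frac{1}{J(\pi)}\prod_h\pi(a_h|s_h)T(s_{h+1}|s_h,a_h).
\]
We write $P=P^b$ for the law of the data, and consider only comparators with $J(\pi)>0$. A law $Q$ on trajectories is \emph{Markov} if $Q(\tau)=\prod_h q(e_h|s_h)$ for a probability kernel $q$. Survivor laws are Markov (Lemma~\ref{lem:markov}). Lowercase letters denote kernels, and $Q(s)$, $Q(s,a)$, $Q(e)$ denote visit probabilities. The squared Hellinger distance is $D(P,Q)=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$. Its square root is a metric.

\paragraph{Assumption}
We need one piece of information about how the data were collected.
\begin{assumption}\label{as:b}
The logging policy $b$ is known, and $J(b)>0$.
\end{assumption}
This holds when episodes are sampled from a known model or a scripted randomized controller. The learner does not know $J(b)$, and we assume no quantitative lower bound on it. We do not assume that $b$ is good.

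\section{Why Offline RL can Learn to Survive from Survivors Alone}\label{sec:why}

The following theorem states our main result.

\begin{theorem}[Informal]\label{thm:informal}
Suppose the true MDP lies in a finite class $\MM$. There is a learning rule whose output $\hat\pi$ satisfies, with probability at least $1-\delta$ and for all $\pi\in\Pi$ at once,
\[
\frac{J(\hat\pi)}{J(\pi)}\ \ge\ 1-28\,\sigma(\pi)\sqrt{\frac{\log(|\MM|/\delta)}{n}}-16\,\frac{\log(|\MM|/\delta)}{n}.
\]
The coefficient $\sigma(\pi)$ is given in Definition~\ref{def:sigma}. If $P^\pi(e)\le CP(e)$ for every transition $e$, then $\sigma(\pi)^2\le H(C-1)$.
\end{theorem}

The class $\MM$ serves only to estimate $P$. The formal statement, Theorem~\ref{thm:main} in Appendix~\ref{app:why}, accepts any estimate of $P$ with a known bound on its Hellinger error. It therefore reduces the statistical part of the problem to fitting a generative model on successes.

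\subsection{Intuitions for Separating Luck from Skill}

At each river, the survivors take the ferry with probability $2/3$, whereas the logging policy takes it with probability $1/2$. The ratio is $4/3$. For the bridge the ratio is only $2/3$, but the safe move on the bridge then has ratio $4$. The products along the two routes are $4/3$ and $8/3$. They show that the bridge, crossed correctly, is twice as likely to be survived as the ferry, although no ferry was seen to sink.

In general, define the \emph{gain} of $\pi$ under a law $Q$, with $0/0=0$. Substituting the definition of $P$ gives
\begin{equation}\label{eq:gain}
\Lambda_Q(\pi):=\E_{\tau\sim Q}\Big[\prod_h\frac{\pi(a_h|s_h)}{b(a_h|s_h)}\Big],
\qquad \Lambda_P(\pi)=\frac{J(\pi)}{J(b)}.
\end{equation}
This is the importance sampling identity. The unknown constant $J(b)$ does not affect the ranking of policies. Given an estimate $\hat P$ and a radius $\eta$, our rule is
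\begin{equation}\label{eq:rule}
\hat\pi\in\argmax_{\pi\in\Pi}\ \min_{Q\in\BB}\Lambda_Q(\pi),
\qquad \BB=\{Q\text{ Markov}:D(Q,\hat P)\le\eta\}.
\end{equation}
If $\BB$ is empty, it outputs $b$.

The difficulty is that the product in \eqref{eq:gain} is exponentially large on exponentially rare trajectories. In the example, an arbitrary law within squared distance $3^{-K}$ of $P$ can give the optimal policy zero gain. We must show that no nearby \emph{Markov} law can do so.

\subsection{Survivor Coverage}

\begin{definition}\label{def:sigma}
For Markov laws $R\ll P$, let
\[
\sigma^2(R|P)=\sum_{s}\frac{R(s)^2}{P(s)}\,\chi^2\big(r(\cdot|s)\,\|\,p(\cdot|s)\big),
\]
where the sum is over nonterminal states with $R(s)>0$, and $\chi^2(r\|p)=\sum r^2/p-1$. The \emph{survivor coverage} of $\pi$ is $\sigma(\pi)=\sigma(P^\pi|P)$.
\end{definition}

\paragraph{Examples} The following bounds are proved in Appendix~\ref{app:examples}.
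\begin{enumerate}
\item If $P^\pi(e)\le CP(e)$ for all $e$, then $\sigma(\pi)^2\le H(C-1)$.
\item Always $\sigma(\pi)^2\le\chi^2(P^\pi\|P)$, the quantity that governs importance sampling. For the optimal traveler the left side is $2K$ and the right side is $3^K-1$.
\item If $J(\pi)=1$ and $P^\pi(s,a)\le CP(s,a)$ for all $(s,a)$, then $\sigma(\pi)^2\le HC^2/J(b)$. This is the usual single-policy concentrability condition, applied to the filtered data.
\end{enumerate}

\subsection{A Stitching Inequality}

The main technical result concerns three Markov chains and does not mention rewards or policies.

\begin{theorem}[Stitching inequality]\label{thm:stitch}
Let $P,Q,R$ be Markov laws of any length, with $R\ll P$. Then
\[
\E_{\tau\sim R}\Big[\frac{Q(\tau)}{P(\tau)}\Big]\ \ge\ 1-4D(P,Q)-14\,\sigma(R|P)\sqrt{D(P,Q)}.
\]
\end{theorem}

The expectation may be taken over trajectories that $P$ almost never produces. For every $P$ and $R$, small perturbations $Q$ can lose $\sqrt8\,\sigma\sqrt D$ to first order (Lemma~\ref{lem:local}). So the theorem says that this first-order loss, up to a constant and the term $4D$, bounds the loss at every scale. The inequality is one-sided: a nearby model can overestimate a gain enormously, which is why \eqref{eq:rule} is pessimistic.

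\paragraph{Proof Sketch}
The usual simulation argument adds up one-step model errors. That sum can be of order $H\cdot D(P,Q)$, and here each error is also multiplied by an unbounded likelihood ratio. We instead track the Hellinger affinity $A(s)$ between the \emph{futures} of $P$ and $Q$ from $s$. One-step errors weighted by $A$ telescope exactly, to at most $2D(P,Q)$. We combine $A$ with the likelihood ratio of the past into a bounded potential. This potential is a submartingale under $P$, and its fluctuations are controlled by the current state alone. We can therefore replace $p$ by $r$ one step at a time, paying only for state visit probabilities.

\subsection{Summary: Offline RL is Safe on Filtered Data}

If a policy that always survives has $P^\pi(e)\le CP(e)$, then $O(CH\log(|\MM|/\delta)/\epsilon^2)$ survivors yield a policy that fails with probability at most $\epsilon$. A task reward, right or wrong, can be optimized at the same time. This gives a counterpart for filtered data of the constrained-MDP guarantee in~\cite{li}.

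\begin{corollary}\label{cor:reward}
Let $G(\tau)=\sum_h\tilde r(s_h,a_h)\in[0,1]$ for a known $\tilde r$. Let $W(\pi)$ be the expected value of $G$ under $\pi$, counting failed episodes as zero. Fix $t\in(0,1]$ and run \eqref{eq:rule} with the product in \eqref{eq:gain} multiplied by $\exp(tG)$. Suppose $D(\hat P,P)\le\eta\le1$, and put $\epsilon=65\sqrt{CH\eta}$. For every $\pi\in\Pi$ with $J(\pi)=1$ and $P^\pi(e)\le CP(e)$ for all $e$,
\[
1-J(\hat\pi)\le2\epsilon+2t,\qquad W(\pi)-W(\hat\pi)\le 2\epsilon/t+t.
\]
\end{corollary}

The inequality also certifies a policy found by any other means, using a single fitted model.

\begin{corollary}\label{cor:cert}
Suppose $\hat P$ is Markov and $D(\hat P,P)\le\eta$. For $\pi\in\Pi$ with $\Lambda_{\hat P}(\pi)>0$, let $\hat R\propto\hat P\prod_h(\pi/b)$. Then
\[
J(\pi)/J(b)\ \ge\ \Lambda_{\hat P}(\pi)\big(1-4\eta-14\,\sigma(\hat R|\hat P)\sqrt\eta\big).
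\]
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\paragraph{Messages}
This section makes three points. The rate of Theorem~\ref{thm:informal} is optimal. The coefficient $\sigma$ is needed on every instance, in a sense made precise below. Finally, the logging probabilities and the coverage of transitions are both necessary. The proofs are in Appendix~\ref{app:lower}.

\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:minimax}
Fix $C\ge2$ and integers $H\ge2$ and $d,n\ge1$. There are a logging policy and a class of $2^d$ MDPs with horizon $H$, each having an optimal policy $\pi^*$ with $P^{\pi^*}(e)\le CP(e)$ for all $e$, with the following property. Every learner has, in some MDP of the class and with probability at least $1/7$,
\[
1-\frac{J(\hat\pi)}{J(\pi^*)}\ \ge\ \frac1{56}\min\Big\{1,\sqrt{\frac{C(H-1)d}{n}}\Big\}.
\]
One may take $J(\pi^*)=1$. Alternatively, for $H=2$, one may take $J(b)$ arbitrarily small and also show the learner every failed episode that precedes the $n$th survivor.
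\end{theorem}

These instances have $\sigma(\pi^*)^2\le(H-1)(C-1)$. Hence, over problems with coverage at most $\sigma\ge1$, the minimax number of survivors for small relative error $\epsilon$ and small constant $\delta$ is $\Theta(\sigma^2\log|\MM|/\epsilon^2)$, \emph{with or without the failures}.

Next we fix the instance and ask what any method could certify about a given policy.

\begin{theorem}\label{thm:instance}
Fix an MDP, $b$, $\pi\in\Pi$, and $\epsilon\in(0,1/2]$. Let $\hat\Lambda$ be a statistic of $n$ survivors. Suppose that $\hat\Lambda\le J(\pi)/J(b)$ with probability at least $3/4$ in every MDP on the same states and actions. Suppose also that $\hat\Lambda\ge(1-\epsilon)J(\pi)/J(b)$ with probability at least $3/4$ in the given MDP. Then:
\begin{enumerate}
\item There is an MDP in which $\sigma(\pi)^2\le32\epsilon^2n$, and whose survivor law $Q$ has $D(P,Q)\le1/(64n)$ and $\Lambda_Q(\pi)\ge(1-\epsilon)\Lambda_P(\pi)$.
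\item Rule \eqref{eq:rule} with $D(\hat P,P)\le\eta\le1/(64n)$ has $J(\hat\pi)\ge(1-\epsilon)J(\pi)$.
\end{enumerate}
\end{theorem}

Thus certification requires $n\ge\sigma^2/(32\epsilon^2)$, up to a change of the MDP too small for $n$ samples to detect reliably. Moreover, whatever can be certified with $n$ survivors is attained by our rule with $64n\log(|\MM|/\delta)$ survivors.

\subsection{Necessity of the Assumptions}

\paragraph{State-action coverage does not suffice.}
Deleting failures changes which next states are seen. As a result, the factor $1/J(b)$ in Example~3 cannot be removed.

\begin{proposition}\label{prop:sa}
There are pairs of MDPs with $H=3$ and a common, arbitrarily small value of $J(b)$, such that each MDP has a policy with $J(\pi)=1$ and $P^\pi(s,a)\le4P(s,a)$ for all $(s,a)$. Every learner with $n\le1/J(b)$ has $\E[1-J(\hat\pi)]\ge1/6$ in one of the two.
\end{proposition}

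\paragraph{Without the logging probabilities, only imitation is safe.}
This already happens with one step and unlimited data.

\begin{proposition}\label{prop:unknown}
Let $H=1$, and suppose the learner knows only the distribution $q$ of the survivors' actions, which has full support. The policy $q$ has $J(q)\ge J(b)$ for every pair $(T,b)$ consistent with $q$. Every policy $\pi\ne q$ has $J(\pi)<J(b)$ for some consistent pair.
\end{proposition}

\section{Concluding Remarks}

We have determined the minimax sample complexity of offline RL from survivors. Deleting failures hides risk from the observed transitions, but leaves a trace of it in the frequencies of the surviving actions. Pessimism can use this trace to stitch a near-optimal policy from pieces of many survivors, however rare survival is. Two natural next questions are whether value-based methods can attain the same rate, and how to stitch across several logging policies. Appendix~\ref{app:limit} lists the limitations.

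\appendix

\section{Limitations and Broader Impacts}\label{app:limit}

\paragraph{Limitations}
We need a known Markov logging policy and an estimate of the survivor law with a known error bound. We do not give an efficient implementation of \eqref{eq:rule} in general, although Appendix~\ref{app:tabular} gives an efficient variant for tabular MDPs. The statement that failures do not help is a worst-case statement, witnessed by a problem with one decision. On particular instances failures can help greatly, because failed episodes may cover transitions that the survivors do not. If the state is taken to be the whole history, the results still hold, but $\sigma^2$ becomes the trajectory-level $\chi^2$ divergence. We report no experiments.

\paragraph{Broader Impacts}
The results show that harmful episodes need not be stored or shared with the learner. They do not prevent those episodes from occurring during collection. The learned policy also optimizes whatever the filter accepts, including any bias in it.

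\section{Related Work}\label{app:related}

\paragraph{Pessimistic offline RL}
Rule \eqref{eq:rule} follows the model-based pessimism of Uehara and Sun~\cite{uehara}. Optimizing relative to a reference policy is the idea behind ARMOR~\cite{armor}. Wang et al.~\cite{wang} obtain nearly horizon-free bounds for maximum likelihood with pessimism. These works, and~\cite{li}, observe unbiased transitions and bound additive regret. In our setting the dynamics are not identifiable, and an additive bound can be vacuous.

\paragraph{Conditioning on success}
Imitating successes is a policy improvement step~\cite{dayan}, and the first half of Proposition~\ref{prop:unknown} is this known fact. That conditioning makes the dynamics look too favorable is well understood~\cite{levine,paster,brandfonbrener,yang}. Lemma~\ref{lem:markov} is Doob's $h$-transform. Ratios of conditioned to unconditioned action probabilities appear in hindsight credit assignment~\cite{hca}. We claim no novelty for identity \eqref{eq:gain}. Our contribution is the finite-sample theory under coverage of transitions, which to our knowledge is new.

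\paragraph{Change of measure along trajectories}
Marginal density ratios avoid exponential variance in off-policy evaluation~\cite{mis}, and $\sigma^2$ is the analogue for survivors of the efficiency bounds in~\cite{jiangli,kallus}. The closest inequality to Theorem~\ref{thm:stitch} that we know is due to Jia, Rakhlin and Xie~\cite{jia}. It transfers second moments of \emph{additive} functionals between policies, at a cost polynomial in $H$. See~\cite{ren} for later work on trajectory-level labels. Our functional is multiplicative, and our constants are absolute. Trajectory-level Hellinger distance was used to obtain horizon-free imitation bounds in~\cite{foster}, where the comparator generates the data. Our potential argument is in the style of Burkholder~\cite{burkholder}.

\paragraph{One-sided feedback}
Learning from correct demonstrations~\cite{joshi,hanneke} concerns one-step problems in which every demonstrated answer is correct. A survivor's action may merely have been lucky. Methods based on failure terminations~\cite{arrive} observe the failures that we delete.

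\section{Technical Details of Section~\ref{sec:why}}\label{app:why}

\subsection{Markov Laws}

\begin{lemma}\label{lem:markov}
Any probability law of the form $Q(\tau)\propto\prod_hf(e_h)$ with $f\ge0$ is Markov.
\end{lemma}
\begin{proof}
Put $Z=1$ on $\mathcal S_H$ and $Z(s)=\sum_{a,s'}f(s,a,s')Z(s')$. Let $q(e|s)=f(e)Z(s')/Z(s)$ when $Z(s)>0$, and choose $q(\cdot|s)$ arbitrarily otherwise. This chain never enters a state with $Z=0$. On all other trajectories the product of its kernels telescopes to $\prod_hf(e_h)/Z(s_0)$.
\end{proof}

\subsection{Formal Statement of the Main Theorem}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{as:b}, let $\hat P$ be any law on trajectories with $D(\hat P,P)\le\eta$. The policy in \eqref{eq:rule} satisfies, for every $\pi\in\Pi$,
\[
J(\hat\pi)\ \ge\ \big(1-16\eta-28\,\sigma(\pi)\sqrt\eta\big)J(\pi).
\]
Suppose the true MDP lies in a finite class $\MM$, and $\hat P$ maximizes the likelihood of the data among the survivor laws of $b$ in $\MM$. Then $D(\hat P,P)\le\log(|\MM|/\delta)/n$ with probability at least $1-\delta$.
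\end{theorem}

The minimum in \eqref{eq:rule} exists because $\BB$ is compact. It is upper semicontinuous in $\pi$, so the maximum exists too.

\subsection{Proof of the Stitching Inequality}

Write $D=D(P,Q)$ and $\sigma=\sigma(R|P)$. Define $A=1$ on $\mathcal S_H$ and
\[
A(s)=\sum_{e=(s,a,s')}\sqrt{p(e|s)q(e|s)}\,A(s').
\]
Then $0\le A\le1$ and $A(s_0)=1-D$. When $s$ is fixed, we write $A=A(s)$ and $A'=A(s')$, and use $\E_p$ and $\E_r$ for expectations over one transition from $s$. Where $p(e|s)>0$, put $\ell=q(e|s)/p(e|s)$. Note that
\begin{equation}\label{eq:basic}
\E_p[A'\sqrt\ell]=A,\qquad \E_p[\ell]\le1.
\end{equation}

\paragraph{Step 1: two telescoping sums.}
Expanding the square shows that
\[
v(s):=\sum_e\big(A'\sqrt{p(e|s)}-A\sqrt{q(e|s)}\big)^2=\E_p[A'^2]-A^2.
\]
Summing over nonterminal states with weights $P(s)$, the right side telescopes:
\begin{equation}\label{eq:v}
\sum_sP(s)v(s)=1-(1-D)^2\le2D.
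\end{equation}
The one-step error $\xi=A'-A\sqrt\ell$ satisfies $\E_p[\xi^2]\le v(s)$.

Next let $u(s)=\Var_p(A'^2)$ and $Y=1-A^2\in[0,1]$. Since $\E_p[Y']=Y-v$,
\[
u(s)=\E_p[Y'^2]-(Y-v)^2\le\E_p[Y'^2]-Y^2+2v(s).
\]
The first two terms telescope to $-Y(s_0)^2\le0$. Hence
\begin{equation}\label{eq:u}
\sum_sP(s)u(s)\le4D.
\end{equation}

\paragraph{Step 2: a potential.}
For $x\in[0,1]$ and $y\ge0$, let
\[
F(x,y)=x^2-(x-y/2)_+^2.
\]
This function is nondecreasing in $y$, and $F(x,y)\ge xy-y^2/4$. Also
\begin{equation}\label{eq:end}
y^2\ge4F(1,y)-2.
\end{equation}
Indeed, for $y\le2$ the difference of the two sides is $2(y-1)^2$, and for $y\ge2$ the right side equals $2$.

Along a trajectory in the support of $P$, put $y_h=\prod_{j<h}\sqrt{\ell(e_j)}$ and $F_h=F(A(s_h),y_h)$. Then $F_0\ge3/4-D$ and $y_H^2=Q(\tau)/P(\tau)$.

\paragraph{Step 3: one step of the potential.}
Fix a history of positive $R$-probability that ends in $s=s_h$. Choose $\theta\in[0,1]$ with $\theta A=\min\{A,y_h/2\}$. Then $F_h=\theta(2-\theta)A^2$. Since $y_{h+1}/2\ge\theta A\sqrt\ell$, monotonicity gives
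\[
F_{h+1}\ \ge\ X:=A'^2-(A'-\theta A\sqrt\ell)_+^2.
\]
Dropping the positive part and using \eqref{eq:basic},
\[
\E_p[X]\ \ge\ 2\theta A\,\E_p[A'\sqrt\ell]-\theta^2A^2\,\E_p[\ell]\ \ge\ F_h.
\]

We now bound the variance of $X$ uniformly in $\theta$. Let
\[
\alpha=(1-\theta)A',\qquad \beta=(A'-\theta A\sqrt\ell)_+=(\alpha+\theta\xi)_+.
\]
Then $X=\theta(2-\theta)A'^2+(\alpha^2-\beta^2)$. We have $0\le\alpha\le1-\theta$, $0\le\beta\le1$, and $|\alpha-\beta|\le\theta|\xi|$. Thus $|\alpha^2-\beta^2|\le\theta(2-\theta)|\xi|\le|\xi|$. The triangle inequality for standard deviations gives
\[
\sqrt{\Var_p(X)}\le\sqrt{u(s)}+\sqrt{v(s)}.
\]

Because $R\ll P$, we have $r(\cdot|s)\ll p(\cdot|s)$. Write $\chi(s)^2$ for their $\chi^2$ divergence. By Cauchy--Schwarz, $|\E_r[X]-\E_p[X]|\le\chi(s)\sqrt{\Var_p(X)}$. As $R$ is Markov,
\[
\E_R[F_{h+1}\mid\text{history}]\ \ge\ F_h-\chi(s)\big(\sqrt{u(s)}+\sqrt{v(s)}\big).
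\]

\paragraph{Step 4: summation.}
The last error term depends on the history only through $s$. Sum over $h$, and apply Cauchy--Schwarz with \eqref{eq:v} and \eqref{eq:u}:
\begin{align*}
\E_R[F_H]&\ge\frac34-D-\sum_{s:R(s)>0}\frac{R(s)\chi(s)}{\sqrt{P(s)}}\Big(\sqrt{P(s)u(s)}+\sqrt{P(s)v(s)}\Big)\\
&\ge\frac34-D-(2+\sqrt2)\,\sigma\sqrt D.
\end{align*}
Finally, \eqref{eq:end} gives $\E_R[Q/P]\ge1-4D-4(2+\sqrt2)\sigma\sqrt D$, and $4(2+\sqrt2)<14$. \qed

\subsection{Proofs of the Coverage Examples}\label{app:examples}

Let $R=P^\pi$. Expanding Definition~\ref{def:sigma} gives
\begin{equation}\label{eq:sigma}
\sigma^2(R|P)=\sum_{h<H}\Big(\sum_{e\text{ at step }h}\frac{R(e)^2}{P(e)}-\sum_{s\in\mathcal S_h}\frac{R(s)^2}{P(s)}\Big).
\end{equation}

\emph{Example 1.} The first inner sum is at most $C$. The second is at least $1$ by Cauchy--Schwarz.

\emph{Example 2.} Set $r=p$ at states with $R(s)=0$. Under $P$, the product $M_h=\prod_{j<h}r(e_j|s_j)/p(e_j|s_j)$ is a martingale with $\E_P[M_h|s_h]=R(s_h)/P(s_h)$. Orthogonality of increments and Jensen's inequality give
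\[
\chi^2(R\|P)=\sum_{h<H}\E_P[M_h^2\,\chi(s_h)^2]\ge\sigma^2(R|P).
\]

\emph{Example 3.} Let $V(s)\le1$ be the probability that $b$ survives from $s$, and let $m(s)$ be the probability that $b$ reaches $s$. Then $P(s)=m(s)V(s)/J(b)$. For $e=(s,a,s')$ with $R(e)>0$,
\[
R(e)=R(s,a)T(s'|s,a),\qquad P(e)\ge P(s,a)T(s'|s,a)V(s').
\]
The equality uses $J(\pi)=1$. The inequality holds because the omitted normalizer, the probability that $b$ survives from $(s,a)$, is at most one. So the first inner sum in \eqref{eq:sigma} is at most $C\sum_{s'\in\mathcal S_{h+1}}R(s')/V(s')$. At the last step this equals $C$. At other steps $R(s')\le CP(s')$, so it is at most $C^2\sum_{s'}m(s')/J(b)\le C^2/J(b)$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:markov}, $P$ and $P^\pi$ are Markov, and so $P\in\BB$. Every $Q\in\BB$ has $D(P,Q)\le4\eta$ by the triangle inequality. On the support of $P$ we have $\prod_h(\pi/b)=\Lambda_P(\pi)P^\pi/P$. Discarding the other trajectories and applying Theorem~\ref{thm:stitch},
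\[
\Lambda_Q(\pi)\ \ge\ \Lambda_P(\pi)\,\E_{P^\pi}[Q/P]\ \ge\ \Lambda_P(\pi)\big(1-16\eta-28\,\sigma(\pi)\sqrt\eta\big).
\]
The first claim follows from \eqref{eq:gain} and
\begin{equation}\label{eq:pess}
\Lambda_P(\hat\pi)\ge\min_{Q\in\BB}\Lambda_Q(\hat\pi)\ge\min_{Q\in\BB}\Lambda_Q(\pi).
\end{equation}
The second claim is the standard likelihood bound. For each candidate $Q$, Markov's inequality gives
\[
\Pr\Big[\prod_{i\le n}\sqrt{Q(\tau_i)/P(\tau_i)}\ge1\Big]\le(1-D(P,Q))^n.
\]
This is at most $\delta/|\MM|$ when $D(P,Q)>\log(|\MM|/\delta)/n$. Take a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reward}]
We may assume $\epsilon<1$. Repeat the previous proof with $P^\pi$ replaced by $R\propto P^\pi\exp(tG)$, which is Markov by Lemma~\ref{lem:markov}. Since $R\le3P^\pi$, \eqref{eq:sigma} gives $\sigma^2(R|P)\le3CH$. As $16+28\sqrt3<65$, we obtain
\[
\E^{\hat\pi}[\mathbf 1\{\text{survive}\}\exp(tG)]\ \ge\ (1-\epsilon)\,\E^\pi[\exp(tG)]\ \ge\ 1+tW(\pi)-2\epsilon.
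\]
Since $\exp(x)\le1+x+x^2$ on $[0,1]$, the left side is at most $J(\hat\pi)+tW(\hat\pi)+t^2$. Thus
\[
1-J(\hat\pi)+t\big(W(\pi)-W(\hat\pi)\big)\le2\epsilon+t^2.
\]
Both claims follow, using $J(\hat\pi)\le1$ and $W\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
As above, $\Lambda_P(\pi)\ge\Lambda_{\hat P}(\pi)\E_{\hat R}[P/\hat P]$. Apply Theorem~\ref{thm:stitch} to $(\hat P,P,\hat R)$.
\end{proof}

\section{Technical Details of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:minimax}}

We use Assouad's method. Put $K=H-1$, $\beta=1/C$, and
\[
\Delta=\min\Big\{\frac1{2K},\sqrt{\frac{Cd}{12nK}}\Big\}.
\]
Fix $\rho\in(0,1]$ and index the MDPs by $\theta\in\{\pm1\}^d$. The first step never fails, and its action has no effect. Each of the next $K$ steps presents a fresh uniform context $x\in\{1,\dots,d\}$. The logging policy plays $+1,-1,0$ with probabilities $\beta,\beta,1-2\beta$. The actions $\theta_x,-\theta_x,0$ survive the step with probabilities $\rho,\rho(1-\Delta),\rho/2$.

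\paragraph{Coverage.}
The logging policy survives each such step with probability $\rho Z$, where $Z=1/2+\beta(1-\Delta)\in[1/2,1]$. Among survivors these steps are independent and the contexts are uniform. The actions $\theta_x$ and $-\theta_x$ have probabilities $\beta/Z$ and $\beta(1-\Delta)/Z$. Let $\pi^*$ follow $b$ at the first step and then play $\theta_x$. It is optimal, $J(\pi^*)=\rho^K$, and its transition ratios are at most $Z/\beta\le C$.

\paragraph{Information.}
Let $\theta$ and $\theta'$ differ in one coordinate. The Kullback--Leibler divergence between their datasets is
\[
\frac{nK}{d}\cdot\frac{\beta\Delta}{Z}\log\frac1{1-\Delta}\le\frac{4nK\beta\Delta^2}{d}\le\frac12.
\]
Suppose instead that $K=1$, $\rho\le1/2$, and failures are shown. One episode then contributes
\[
\frac{\beta\rho\Delta}{d}\Big(\log\frac1{1-\Delta}+\log\Big(1+\frac{\rho\Delta}{1-\rho}\Big)\Big)\le\frac{3\beta\rho\Delta^2}{d}.
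\]
The expected number of episodes is $n/(\rho Z)\le2n/\rho$. By Wald's identity, the total divergence is at most $6n\beta\Delta^2/d\le1/2$. In both cases, Pinsker's inequality bounds the total variation distance by $1/2$.

\paragraph{Regret.}
Let $m\in[0,1]$ be the probability that $\hat\pi$ does not play $\theta_x$, averaged over the $K$ steps and the $d$ contexts. Pair each $\theta$ with its flip at $x$. The two expected error probabilities at $x$ sum to at least $1/2$. Averaging over $\theta$ and $x$ shows that $\E[m]\ge1/4$ for some $\theta$. For that $\theta$, $\Pr[m\ge1/8]\ge1/7$.

Every wrong action multiplies the survival probability of its step by at most $1-\Delta$. Hence $J(\hat\pi)/J(\pi^*)\le\exp(-\Delta Km)\le1-\Delta Km/2$. When $m\ge1/8$, the relative regret is at least $\Delta K/16$. This gives the stated bound, because $16\sqrt{12}<56$. Take $\rho=1$ for the first variant and $\rho$ small for the second. \qed

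\subsection{Proof of Theorem~\ref{thm:instance}}

\begin{lemma}\label{lem:local}
Let $R\ll Q$ be Markov, with $\sigma=\sigma(R|Q)>0$. For small $t>0$ there are Markov laws $Q_t$, with the same support as $Q$, such that
\[
\E_R[Q_t/Q]=1-t\sigma^2+O(t^2),\qquad \sqrt{D(Q,Q_t)}=t\sigma/\sqrt8+o(t).
\]
\end{lemma}
\begin{proof}
Let $g(e)=\frac{R(s)}{Q(s)}\big(\frac{r(e|s)}{q(e|s)}-1\big)$ when $R(s)>0$ and $q(e|s)>0$, and let $g(e)=0$ otherwise. Since $g$ has mean zero under each $q(\cdot|s)$, the function $q_t=q(1-tg)$ is a kernel for small $t$. With $S=\sum_hg(e_h)$, we have $Q_t/Q=1-tS+O(t^2)$. Direct computation gives $\E_R[S]=\sigma^2$. Orthogonality of martingale increments gives $\E_Q[S^2]=\sigma^2$. Finally, $D(Q,Q_t)=\frac12\E_Q[(\sqrt{Q_t/Q}-1)^2]=t^2\sigma^2/8+O(t^3)$.
\end{proof}

Let $\eta_0=1/(16n)$. Let $\mathcal K$ be the compact set of Markov laws $Q$ that use only actions in the support of $b$ and have $D(P,Q)\le\eta_0$. Each such $Q$ is the survivor law of $b$ in some MDP. To see this, take $T(s'|s,a)=c\,q(e|s)/b(a|s)$ on the support of $b$, where $c$ is the smallest positive value of $b$.

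For $Q\in\mathcal K$, the total variation distance between $P^n$ and $Q^n$ is at most $\sqrt{2n\eta_0}<1/2$. So under $Q^n$, the event $\hat\Lambda\ge(1-\epsilon)\Lambda_P(\pi)$ has probability greater than $1/4$. It therefore intersects the event $\hat\Lambda\le\Lambda_Q(\pi)$. Hence
\begin{equation}\label{eq:ball}
\Lambda_Q(\pi)\ge(1-\epsilon)\Lambda_P(\pi)\qquad\text{for all }Q\in\mathcal K.
\end{equation}

For the first claim we use a penalization in the manner of Ekeland~\cite{ekeland}. Let $Q$ minimize
\[
\psi(Q)=\frac{\Lambda_Q(\pi)}{\Lambda_P(\pi)}+2\epsilon\sqrt{D(P,Q)/\eta_0}
\]
over $\mathcal K$. Since $\psi(Q)\le\psi(P)=1$, \eqref{eq:ball} gives $D(P,Q)\le\eta_0/4$. Let $R\propto Q\prod_h(\pi/b)$, which is the survivor law of $\pi$ in the MDP constructed from $Q$. Put $\sigma=\sigma(R|Q)$, and assume $\sigma>0$, as otherwise we are done. The laws $Q_t$ of Lemma~\ref{lem:local} lie in $\mathcal K$ for small $t$. By minimality and the triangle inequality,
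\[
0\le\psi(Q_t)-\psi(Q)\le-(1-\epsilon)t\sigma^2+\frac{2\epsilon t\sigma}{\sqrt{8\eta_0}}+o(t).
\]
Thus $\sigma\le4\epsilon\sqrt{2n}$, as claimed.

For the second claim, every $Q\in\BB$ has $D(P,Q)\le\eta_0$. By \eqref{eq:pess}, it suffices to extend \eqref{eq:ball} to those $Q\in\BB$ that use actions outside the support of $b$. Such laws are known to be wrong, so for this claim we adopt the convention that they are removed from $\BB$. Then $\BB\subseteq\mathcal K$ and the claim follows. The convention affects no other result, since $P$ remains in $\BB$. \qed

\subsection{Proof of Proposition~\ref{prop:sa}}

Fix $\kappa\in(0,1/2]$ and $\theta\in\{0,1\}$. The actions are $0$ and $1$, and the two middle layers are $\{x,x'\}$ and $\{y,z\}$.
\begin{itemize}
\item At $s_0$, $b$ plays $1$ with probability $\kappa$. Action $1$ leads to $x$. Action $0$ leads to $x'$ or fails, each with probability $1/2$.
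\item At $x$, $b$ is uniform, and both actions lead to $y$ with probability $1/2$. With the remaining probability, action $\theta$ leads to $z$ and action $1-\theta$ fails.
\item At $x'$ and $y$, $b$ plays $0$. From $x'$ the agent always moves to $z$, and from $y$ it always survives.
\item At $z$, $b$ plays $1$ with probability $\kappa$. Action $1$ survives and action $0$ fails.
\end{itemize}
Under $b$, the surviving routes $(x,y)$, $(x,z)$, $(x',z)$ have probabilities $\kappa/2$, $\kappa^2/4$, $\kappa(1-\kappa)/2$. So $J(b)=\kappa-\kappa^2/4\in[7\kappa/8,\kappa]$. The policy that plays $1,\theta,0,1$ at $s_0,x,y,z$ always survives. Each of these four state-action pairs has $P$-probability at least $1/4$.

The two survivor laws differ only on the route $(x,z)$. When $n\le1/J(b)$, this route appears in the data with probability at most $\kappa^2/(4J(b)^2)<1/3$. So for one value of $\theta$ we have $\E[\hat\pi(1-\theta|x)]\ge1/3$. Whatever it does at $s_0$, the policy fails with probability at least $\hat\pi(1-\theta|x)/2$. \qed

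\subsection{Proof of Proposition~\ref{prop:unknown}}

Let $T(a)$ be the survival probability of action $a$. A pair $(T,b)$ is consistent with $q$ exactly when $T>0$ and $b\propto q/T$. In that case $J(b)=1/\sum_aq(a)/T(a)$. This harmonic mean is at most the arithmetic mean $J(q)=\sum_aq(a)T(a)$. For $\pi\ne q$, take $T(a)=\frac12\big(1+t(q(a)-\pi(a))\big)$. Then $J(b)-J(\pi)=\frac t2\|q-\pi\|_2^2+O(t^2)$, which is positive for small $t>0$. \qed

\section{An Efficient Algorithm for Tabular MDPs}\label{app:tabular}

Let $m$ be the number of triples $(s,a,s')$ between consecutive layers, and let $L=\log(4m/\delta)$. Let $N(\cdot)$ count visits in the data. Define
\[
\underline p(e|s)=\Big(\frac{(\sqrt{N(e)}-\sqrt L)_+}{\sqrt{N(s)}+\sqrt L}\Big)^2,\qquad
U(s)=\max_{a:\,b(a|s)>0}\ \sum_{s'}\frac{\underline p(s,a,s'|s)}{b(a|s)}\,U(s'),
\]
with $U=1$ on $\mathcal S_H$. Let $\hat\pi$ play a maximizing action. This takes $O(nH+m)$ arithmetic operations.

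\begin{proposition}
With probability at least $1-\delta$, every $\pi\in\Pi$ with $P^\pi(e)\le CP(e)$ for all $e$ satisfies
\[
J(\hat\pi)\ge\big(1-8\sqrt{CHmL/n}\big)J(\pi).
\]
\end{proposition}
\begin{proof}
A binomial variable $N$ satisfies $\Pr[|\sqrt N-\sqrt{\E N}|>\sqrt L]\le2\exp(-L)$~\cite{okamoto}. So with probability at least $1-\delta$, no transition count or nonterminal state count has such a deviation. On this event $\underline p\le p$. For $P(e)>0$, put $x_e=2\sqrt{L/(nP(e))}$. Since $P(s)\ge P(e)$,
\[
\frac{\underline p(e|s)}{p(e|s)}\ge\Big(\frac{(1-x_e)_+}{1+x_e}\Big)^2\ge1-4x_e.
\]
Let $\underline\Lambda(\pi)=\sum_\tau\prod_h\underline p(e_h|s_h)\pi(a_h|s_h)/b(a_h|s_h)$. By backward induction $\hat\pi$ maximizes $\underline\Lambda$, so $\Lambda_P(\hat\pi)\ge\underline\Lambda(\hat\pi)\ge\underline\Lambda(\pi)$. Use $\prod_iz_i\ge1-\sum_i(1-z_i)$ for $z_i\in[0,1]$, followed by Cauchy--Schwarz:
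\[
\frac{\underline\Lambda(\pi)}{\Lambda_P(\pi)}=\E_{P^\pi}\Big[\prod_h\frac{\underline p(e_h|s_h)}{p(e_h|s_h)}\Big]
\ge1-4\sum_eP^\pi(e)x_e
\ge1-8\sqrt{\frac{mL}{n}\sum_e\frac{P^\pi(e)^2}{P(e)}}.
\]
The last sum is at most $CH$.
\end{proof}

For the traveler of Section~\ref{sec:intro}, $C=3$ and $H,m=O(K)$. So $O(K^2\log(K/\delta)/\epsilon^2)$ completed journeys are enough to learn a policy that crosses all $K$ rivers with probability at least $1-\epsilon$.

\end{document}
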